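\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Xb}{\overline{X}}

\begin{document}

\title{Stabilizing Cooperative Data Exchange Against All Coalitions: An Exact Condition on Costs and Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies payments that keep selfish users together in cooperative data exchange, where users holding subsets of a set of indivisible packets broadcast until everybody has every packet. Heidarzadeh, Tyagi, Shakkottai, and Sprintson found such payments when all costs and values equal one and a group can break away only by delivering all packets to all its members. We allow publicly known user-dependent transmission costs and user- and packet-dependent values, and we let any group break away with any exchange, including a partial or nonlinear one. Call an instance \emph{admissible} if, for every packet and every proper subset of users containing its holders, the total value of the packet to the other users is at least the lowest transmission cost in the subset. For every admissible instance, we compute in polynomial time a solution of minimum total cost and minimum total payment that no group can improve upon. The condition is exact: it holds if and only if such a solution exists for the instance and for all instances obtained by giving users more of the packets. If each user values each missing packet at no less than any other user's transmission cost, a second algorithm, which uses a broker, also ensures that nobody loses when users join. When in addition all values are equal, it maximizes the sum of the $m$ smallest utilities over all such solutions, for every $m$.
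\end{abstract}

\section{Introduction}
The cooperative data exchange (CDE) problem~\cite{RSS} is well understood as an optimization problem. Each user in a set $N$ starts with part of a set $X$ of packets, and the users share a lossless broadcast channel. They send coded packets until they reach \emph{omniscience}, meaning that each of them knows $X$. A cheapest way to do so can be computed in polynomial time, even if the cost of a transmission depends on the sender~\cite{CW,MPRGR}.

Selfish users need a reason to follow this schedule. Heidarzadeh, Tyagi, Shakkottai, and Sprintson~\cite{HTSS} showed that payments can supply one. They gave two algorithms that minimize the sum-rate and the sum-payment and leave no coalition wishing to break away; the second also maximizes the smallest utility. Their theorems rest on three restrictions:
\begin{enumerate}
\item[(i)] all transmission costs and packet values equal one;
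\item[(ii)] a group can leave only if it jointly holds all of $X$;
\item[(iii)] a group that leaves must reach omniscience.
\end{enumerate}
The last two matter even when the first holds. Section~\ref{sec:setup} gives a solution that is optimal in the sense of~\cite{HTSS} and that three users would abandon for a single coded transmission.

In this work, we drop (ii) and (iii) and determine how far (i) can be relaxed. User $i$ has a cost $w_i$ per transmission and a value $v_{i,x}$ for packet $x$. We call a solution \emph{strongly stable} if no set of users gains by running any exchange of its own. For fixed costs and values, we prove that a strongly stable omniscience solution exists for every placement of the packets if and only if
\begin{equation}\label{eq:adm}
\min_{j\in T} w_j\le \sum_{i\in N\setminus T} v_{i,x}
\end{equation}
for every packet $x$ and every nonempty $T\subsetneq N$. For a given placement, it suffices that \eqref{eq:adm} hold when $T$ contains the holders of $x$. Our first algorithm then finds such a solution, with minimum total cost and minimum total payment, in polynomial time (Theorem~\ref{thm:one}).

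Our second algorithm uses a broker and assumes that $v_{i,x}\ge w_j$ whenever $i$ lacks $x$ and $j\ne i$, which covers every instance of~\cite{HTSS}. Its output is strongly stable, and no utility falls when users join. For equal values, it satisfies a fairness guarantee that includes the max-min guarantee of~\cite{HTSS} (Theorem~\ref{thm:two}).

\subsection{Related Work}
The closest work is~\cite{HTSS}, from which we take the model of payments, rationality, and optimality. We know of no later improvement of its theorems. Ding et al.~\cite{DCLKS,DSSR} use coalitional games to divide the sum-rate for omniscience fairly; their core consists of rate vectors and involves no payments. Song et al.~\cite{SKSC} prove that core-stable exchanges of divisible data exist under concave payoffs and convex costs, and that they are PPAD-hard to find. Their model has pairwise sharing, without coding, relaying, or money.

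The usual route to stable payments is linear programming duality~\cite{Owen}. It does not suffice for indivisible packets: three users who each lack a different packet need two transmissions, while the relaxation has value $3/2$~\cite{CW}. We combine duality with Moulin's egalitarian-equivalent rule for a public good~\cite{Moulin}, which gives every agent the utility of a common free quantity of the good. Here the public good is the number of broadcasts. Moulin's rule alone can be unstable in our model, so we add floor prices in the spirit of~\cite{Owen}. The main step, Lemma~\ref{lem:out}, bounds the cost of completing an arbitrary partial exchange. It uses Edmonds' greedy construction~\cite{Edmonds} and extends an argument about overhearing that appears, for omniscient coalitions, in~\cite[Lemma~7]{HTSS}. Population monotonic allocation schemes and their link to the core are due to Sprumont~\cite{Sprumont}. Our fairness criterion is Lorenz dominance, as in Dutta and Ray~\cite{DR}.

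\section{Problem Setup}\label{sec:setup}
Write $[j]\triangleq\{1,\dots,j\}$. Let $N=[n]$ be the set of users, and let $X$ be a set of $k$ packets, each an arbitrary symbol of a field $\mathbb{F}_q$ with $q\ge 2n$. User $i$ holds $X_i\subseteq X$ and lacks $\Xb_i\triangleq X\setminus X_i$. Every packet has at least one holder. User $i$ incurs a cost $w_i>0$ per transmitted symbol and gains $v_{i,x}\ge0$ by decoding $x\in\Xb_i$. The costs, the values, and the placement of the packets are public, and together they form an \emph{instance}. We number the users so that
\[w_1\le w_2\le\dots\le w_n,\]
and let $h(x)$ be the smallest index of a holder of $x$.

For a vector $r$, write $r_C\triangleq\sum_{i\in C}r_i$ and $w\cdot r\triangleq\sum_i w_ir_i$. For $Y\subseteq\Xb_i$, write $v_i(Y)\triangleq\sum_{x\in Y}v_{i,x}$, and similarly for other arrays indexed by users and packets. Let
\[d(C)\triangleq k-\Bigl|\bigcup_{i\in C}X_i\Bigr|,\qquad d_i\triangleq|\Xb_i|,\qquad \Delta\triangleq\max_i d_i.\]
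The function $d$ is supermodular: $d(A)+d(B)\le d(A\cup B)+d(A\cap B)$.

We use two published facts; see \cite[Theorem~2]{CW} and \cite[Theorem~1 and Sections~III--IV]{MPRGR}. First, omniscience can be reached with $r_i\in\mathbb{Z}_+$ transmissions by each user $i$ if and only if
\begin{equation}\label{eq:region}
r_{N\setminus C}\ge d(C)\quad\text{for all nonempty } C\subseteq N.
\end{equation}
Let $\mathcal{R}$ be the set of these integer vectors, and put
\[c\triangleq\min_{r\in\mathcal{R}}w\cdot r.\]
Second, a minimizer and a linear code for it can be computed in deterministic polynomial time.

User $i$ pays $p_{i,j}\ge0$ to user $j$, where $p_{i,i}=0$. It receives $p_i^+\triangleq\sum_jp_{j,i}$ and spends $p_i^-\triangleq\sum_jp_{i,j}$. The total payment is $p_N\triangleq\sum_ip_i^+=\sum_ip_i^-$. With a \emph{broker}, as in Algorithm~2 of~\cite{HTSS}, $p^+$ and $p^-$ may be any nonnegative vectors with equal sums. A \emph{pair} $(r,p)$ consists of rates $r\in\mathcal{R}$ and payments $p$.

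\begin{definition}[Utility and Rationality]
The utility of user $i$ under a pair $(r,p)$ is
\[u_i(r,p)\triangleq(p_i^+-w_ir_i)+(v_i(\Xb_i)-p_i^-).\]
The pair is \emph{rational} if both terms are nonnegative for all $i$.
\end{definition}

An \emph{exchange} of a nonempty set $S\subseteq N$ is a finite sequence of broadcasts by members of $S$ in a fixed order. Each broadcast is one symbol of $\mathbb{F}_q$ and may be any function of the sender's packets and the earlier broadcasts. A member \emph{decodes} $x$ if its packets and the broadcasts always determine $x$. For $i\in S$, let $s_i$ be the number of broadcasts by $i$, and let $U_i\subseteq\Xb_i$ be the set of packets that $i$ does not decode. For $i\notin S$, put $s_i=0$ and $U_i=\Xb_i$. The \emph{surplus} of the exchange is
\[\sum_{i\in S}v_i(\Xb_i\setminus U_i)-w\cdot s.\]

\begin{definition}[Strong Stability]
A pair $(r,p)$ is \emph{strongly stable} if, for every nonempty $S\subseteq N$, every exchange of $S$ has surplus at most $\sum_{i\in S}u_i(r,p)$.
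\end{definition}

Payments within $S$ cancel. So if a pair is strongly stable, no exchange and payments within $S$ make one member better off and none worse off. The stability of~\cite{HTSS} asks this only for exchanges in which all members of $S\subsetneq N$ learn all of $X$. Taking $S=N$ shows that a strongly stable pair also maximizes the sum-utility over all exchanges.

\begin{definition}[Feasibility and Optimality]
A pair is \emph{feasible} if it is rational and strongly stable. It is \emph{optimal} if it is feasible and minimizes both $w\cdot r$ and $p_N$ over all feasible pairs.
\end{definition}

Strong stability is strictly more demanding even for unit costs and values. Let user $i\in\{1,2,3\}$ hold $\{x_1,\dots,x_5\}\setminus\{x_i\}$, and let user~4 hold only $x_6$. Any group needs at least six transmissions to learn $X$. Take $r=(1,4,0,1)$, $p_{1,2}=p_{3,2}=2$, $p_{2,1}=p_{2,4}=1$, and no other payments. No group spends more than six, so this pair is optimal in the sense of~\cite{HTSS}. Users 1, 2, and 3 have utility zero. On their own, they obtain surplus one when user~3 sends $x_1+x_2$.

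\begin{definition}[Admissibility]
An instance is \emph{admissible} if \eqref{eq:adm} holds for every $x\in X$ and every $T\subsetneq N$ that contains all holders of $x$. It is \emph{pairwise admissible} if $v_{i,x}\ge w_j$ for all $i\neq j$ and $x\in\Xb_i$.
\end{definition}

Pairwise admissibility implies admissibility. The latter is much weaker, since a transmission may cost far more than it is worth to any single user. It is equivalent to the $O(nk)$ inequalities
\begin{align}
v_{i,x}&\ge w_1 &&(i\in N,\ x\in\Xb_i),\label{eq:A1}\\
\textstyle\sum_{i<j}v_{i,x}&\ge w_j &&(x\in X,\ 2\le j\le h(x)).\label{eq:A2}
\end{align}
Indeed, $T=N\setminus\{i\}$ gives \eqref{eq:A1}, and $T=\{j,\dots,n\}$ gives \eqref{eq:A2}. Conversely, \eqref{eq:adm} follows from \eqref{eq:A1} if $1\in T$, and from \eqref{eq:A2} with $j=\min T$ otherwise.

An \emph{enlargement} of an instance replaces each $X_i$ by a set $X_i'$ with $X_i\subseteq X_i'\subseteq X$, keeping the costs and values. For nonempty $S\subseteq N$, the \emph{sub-instance} $I_S$ has the users $S$ and the packets $X_S\triangleq\bigcup_{i\in S}X_i$.

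\section{Proposed Algorithms}
\subsection{Algorithm 1}
The first algorithm takes a cheapest rate vector and reimburses each sender at cost. To raise the amount $c$, it gives each user $i$ two prices for each $x\in\Xb_i$. The \emph{ceiling price} is
\begin{equation}\label{eq:b}
b_{i,x}\triangleq\min\{v_{i,x},w_{h(x)}\}.
\end{equation}
The \emph{floor price} is $a_{i,x}\triangleq0$ for $i>h(x)$, and
\begin{equation}\label{eq:a}
a_{i,x}\triangleq\min\Bigl\{b_{i,x},\ w_{h(x)}-\sum_{l<i}a_{l,x}\Bigr\}\quad\text{for } i<h(x).
\end{equation}
Thus the cost of one transmission by the cheapest holder of $x$ is billed to users $1,\dots,h(x)-1$ in turn, each up to its ceiling.

Every user then gets the same number $\lambda\ge0$ of coupons. A coupon lowers the price of one packet from the ceiling to the floor, and fractions of coupons may be used. The charge to user $i$ is
\begin{equation}\label{eq:ell}
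\ell_i(\lambda)\triangleq\min_z\sum_{x\in\Xb_i}\bigl(z_xa_{i,x}+(1-z_x)b_{i,x}\bigr),
\end{equation}
where $0\le z_x\le1$ and $\sum_xz_x\le\lambda$. The minimum is attained by using the coupons in decreasing order of $b_{i,x}-a_{i,x}$. Hence $\ell_i$ is continuous, nonincreasing, and linear between consecutive integers. It starts at $b_i(\Xb_i)$ and equals $a_i(\Xb_i)$ for $\lambda\ge d_i$. For $\beta\in\mathbb{Z}_+$,
\begin{equation}\label{eq:ellint}
\ell_i(\beta)=\min_{D\subseteq\Xb_i,\ |D|\le\beta}\bigl(a_i(D)+b_i(\Xb_i\setminus D)\bigr).
\end{equation}
The algorithm chooses $\lambda$ to balance the budget. It needs no broker.

\begin{algorithm}[t]
\caption{Coupons with floor prices}
Compute $r\in\mathcal{R}$ with $w\cdot r=c$\\
Compute the prices \eqref{eq:b} and \eqref{eq:a}\\
Find $\lambda\in[0,\Delta]$ with $\sum_{i\in N}\ell_i(\lambda)=c$\\
$p_i^+\leftarrow w_ir_i$ and $p_i^-\leftarrow\ell_i(\lambda)$ for all $i\in N$\\
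By a maximum flow, find $p\ge0$ with zero diagonal, row sums $p_i^-$, and column sums $p_i^+$\\
\Return $(r,p)$
\end{algorithm}

\begin{theorem}\label{thm:one}
On every admissible instance, Algorithm~1 runs in polynomial time and returns an optimal pair, with $w\cdot r=p_N=c$. Moreover, the following are equivalent for any instance:
\begin{enumerate}
\item[(a)] it is admissible;
\item[(b)] each of its enlargements has an optimal pair;
\item[(c)] each of its enlargements has a rational pair.
\end{enumerate}
\end{theorem}

Any nonempty set $T$ is the set of holders of $x$ in some placement, so the theorem gives the characterization stated in the introduction. We do not claim that admissibility is necessary for a single fixed placement.

The next result shows that the unit case of~\cite{HTSS} lies on the boundary in a stronger sense. With slightly smaller values, strong stability can be impossible although omniscience is profitable, and allowing the users to stop short of omniscience does not help.

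\begin{proposition}\label{prop:sharp}
Let $1/2<\nu<1$. There is an instance with all costs $1$ and all values $\nu$ in which the largest surplus is positive and is attained by omniscience, yet under every division of the surplus of any exchange of $N$, some $n-1$ users receive less than they can obtain on their own.
\end{proposition}

\subsection{Algorithm 2}
For pairwise admissible instances, the floors can be set to zero and the ceilings to the values. The charge becomes
\[\phi_i(\lambda)\triangleq\min_z\sum_{x\in\Xb_i}(1-z_x)v_{i,x},\]
with $z$ as in \eqref{eq:ell}. Each user gets its $\lambda$ most valuable missing packets free and pays full value for the rest. This is the egalitarian-equivalent principle of~\cite{Moulin}. For unit costs and values, $\phi_i(\lambda)=\max\{d_i-\lambda,0\}$, which is the charge made by Algorithm~2 of~\cite{HTSS}.

\begin{algorithm}[t]
\caption{Coupons with a broker}
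Compute $r\in\mathcal{R}$ with $w\cdot r=c$\\
Find the largest $\lambda\in[0,\Delta]$ with $\sum_{i\in N}\phi_i(\lambda)=c$\\
$p_i^+\leftarrow w_ir_i$ and $p_i^-\leftarrow\phi_i(\lambda)$ for all $i\in N$\\
\Return $(r,p)$
\end{algorithm}

Let $u_i^S$ be the utility of user $i\in S$ when Algorithm~2 is run on $I_S$.

\begin{theorem}\label{thm:two}
On every pairwise admissible instance with a broker, Algorithm~2 runs in polynomial time, and the following hold.
\begin{enumerate}
\item[(a)] Its output is optimal, with $w\cdot r=p_N=c$.
\item[(b)] $u_i^S\le u_i^{S'}$ whenever $i\in S\subseteq S'\subseteq N$.
\item[(c)] If all values are equal, then for every $m\in[n]$ its output maximizes the sum of the $m$ smallest utilities over all optimal pairs.
\end{enumerate}
If an instance is not pairwise admissible, then some enlargement has a two-user sub-instance with no rational pair.
\end{theorem}

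Under admissibility alone, the floors cannot be omitted. Let all values be one. Let users 1 and 2 have cost 1 and hold only $x_1$, and let users $3,\dots,6$ have cost 2 and hold only $x_2$. This instance is admissible, and $c=3$. Algorithm~2 would give everyone utility $1/2$. Users $2,\dots,6$ would then share $5/2$, although they obtain surplus $3$ when user~2 sends $x_1$. Algorithm~1 instead charges $(1,1,\frac14,\frac14,\frac14,\frac14)$.

\section{Proofs of Theorems}
\subsection{Proof of Theorem~\ref{thm:one}}
We start with a cut-set bound for partial exchanges, which holds in any instance.

\begin{lemma}\label{lem:cut}
For every exchange and every nonempty $C\subseteq N$,
\[\Bigl|\bigcap_{i\in C}U_i\Bigr|\ge d(C)-s_{N\setminus C}.\]
\end{lemma}

\begin{proof}
Let $E=(\bigcap_{i\in C}\Xb_i)\setminus\bigcap_{i\in C}U_i$. No user in $C$ holds a packet of $E$, and each packet of $E$ is decoded by some user in $C\cap S$. Set all packets outside $E$ to zero. The users in $C$ now hold constants. By induction on time, the $s_{N\setminus C}$ symbols sent from outside $C$ determine all broadcasts, and hence all packets in $E$. Thus $q^{|E|}\le q^{s_{N\setminus C}}$. Finally, $|E|=d(C)-|\bigcap_{i\in C}U_i|$.
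\end{proof}

In Lemmas~\ref{lem:prices}--\ref{lem:opt}, the instance is admissible.

\begin{lemma}\label{lem:prices}
For $x\in\Xb_i$, we have $0\le a_{i,x}\le b_{i,x}\le v_{i,x}$ and $b_{i,x}\ge w_1$. For $2\le j\le h(x)$, we have $\sum_{i<j}a_{i,x}\ge w_j$, with equality if $j=h(x)$.
\end{lemma}

\begin{proof}
By \eqref{eq:b}, \eqref{eq:a}, and induction on $j\le h(x)$,
\[\sum_{i<j}a_{i,x}=\min\Bigl\{w_{h(x)},\sum_{i<j}v_{i,x}\Bigr\}.\]
The claims follow from \eqref{eq:A1}, \eqref{eq:A2}, and $w_1\le w_j\le w_{h(x)}$.
\end{proof}

For the next two lemmas, fix an exchange of a set $S$ and put
\[\beta\triangleq s_N,\qquad L\triangleq w\cdot s+\sum_{i\in S}b_i(U_i).\]
We compare $L$ with the charges at $\beta$ coupons, first inside $S$ and then outside it.

\begin{lemma}\label{lem:in}
$\sum_{i\in S}\ell_i(\beta)\le L$.
\end{lemma}

\begin{proof}
Let $D_i=\Xb_i\setminus U_i$, which is empty for $i\notin S$. Lemma~\ref{lem:cut} with $C=\{i\}$ gives $|D_i|\le\beta$. By \eqref{eq:ellint}, $\ell_i(\beta)\le a_i(D_i)+b_i(U_i)$. It therefore suffices to show that $\sum_ia_i(D_i)\le w\cdot s$.

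Put $\hat w_1=0$ and $\hat w_j=w_j$ for $j\ge2$. For $1\le j<n$, let
\[E_j=\{x\in D_1\cup\dots\cup D_j:\ h(x)>j\}.\]
Lemma~\ref{lem:cut} with $C=[j]$ gives $|E_j|\le s_{N\setminus[j]}$.

Consider a packet $x$ with a positive contribution to $\sum_ia_i(D_i)$, and let $l$ be the least index with $x\in D_l$. Then $l<h(x)$, and $x\in E_j$ exactly when $l\le j<h(x)$. By Lemma~\ref{lem:prices}, the contribution of $x$ is at most
\[\sum_{l\le i<h(x)}a_{i,x}\le\hat w_{h(x)}-\hat w_l=\sum_{j:\,x\in E_j}(\hat w_{j+1}-\hat w_j).\]
Summing over $x$ yields
\begin{align*}
\sum_ia_i(D_i)&\le\sum_{j=1}^{n-1}(\hat w_{j+1}-\hat w_j)\,s_{N\setminus[j]}\\
&=\sum_i\hat w_is_i\le w\cdot s.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:out}
$c\le L+\sum_{i\notin S}\ell_i(\beta)$.
\end{lemma}

\begin{proof}
We construct $t\in\mathbb{Z}_+^n$, show that $s+t\in\mathcal{R}$, and bound $w\cdot t$.

\emph{Step 1: Construction.} For $C\subseteq N$, let
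\[f(C)=d(C)-s_{N\setminus C},\qquad g(C)=\max_{C\subseteq C'\subseteq N}f(C').\]
The function $f$ is supermodular. So is $g$: if $A'$ and $B'$ attain $g(A)$ and $g(B)$, then
\begin{align*}
g(A)+g(B)&\le f(A'\cup B')+f(A'\cap B')\\
&\le g(A\cup B)+g(A\cap B).
\end{align*}
Put $g_j=g([j])$. These are integers with $g_1\ge\dots\ge g_n=0$. Lemma~\ref{lem:cut}, applied to the supersets of $[j]$, gives $g_j\le|U_1\cap\dots\cap U_j|$. Working down from $j=n$, we can therefore choose sets $\emptyset=B_n\subseteq\dots\subseteq B_1$ with
\[B_j\subseteq U_1\cap\dots\cap U_j,\qquad|B_j|=g_j.\]

For $i\in S$, let $W_i=U_i$. For $i\notin S$, let $W_i=\Xb_i\setminus D$, where $D$ attains the minimum in \eqref{eq:ellint}. Thus, for $i\notin S$,
\begin{equation}\label{eq:W}
|W_i|\ge d_i-\beta,\qquad\ell_i(\beta)=a_i(\Xb_i\setminus W_i)+b_i(W_i).
\end{equation}
Define
\[t_1=\sum_{i\in N}|W_i\setminus B_i|,\qquad t_j=g_{j-1}-g_j\quad(2\le j\le n).\]

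\emph{Step 2: $s+t\in\mathcal{R}$.} By \eqref{eq:region}, we must show that $f(C)\le t_{N\setminus C}$ for each nonempty $C$. For $j\ge2$, consider the difference
\[g(C\cup[j-1])-g(C\cup[j]).\]
It is zero if $j\in C$. If $j\notin C$, it is at most $t_j$, by supermodularity applied to $C\cup[j-1]$ and $[j]$. Summing over $j>i$ and using $g(N)=0$ gives
\begin{equation}\label{eq:greedy}
g(C\cup[i])\le\sum_{j>i,\ j\notin C}t_j\qquad\text{for every } i\in N.
\end{equation}
If $1\in C$, then \eqref{eq:greedy} with $i=1$ gives $f(C)\le g(C)\le t_{N\setminus C}$.

Suppose that $1\notin C$. Choose $i\in C$, taking $i\in S$ if $C$ meets $S$. Let $C'\supseteq[i]$ satisfy $f(C')=g_i$, and note that $i\in C\cap C'$. We claim that
\[f(C\cap C')\le|W_i|.\]
If $i\in S$, Lemma~\ref{lem:cut} gives $f(C\cap C')\le|U_i|=|W_i|$. Otherwise $C$ is disjoint from $S$, so all $\beta$ broadcasts come from outside $C\cap C'$. Then $f(C\cap C')\le d_i-\beta\le|W_i|$ by \eqref{eq:W}. This proves the claim.

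Supermodularity of $f$ and \eqref{eq:greedy} now give
\begin{align*}
f(C)&\le f(C\cup C')+f(C\cap C')-f(C')\\
&\le g(C\cup[i])+|W_i|-|B_i|\\
&\le\sum_{j>i,\ j\notin C}t_j+t_1\le t_{N\setminus C}.
\end{align*}

\emph{Step 3: The cost of $t$.} For $j\ge2$, the set $B_{j-1}\setminus B_j$ has $t_j$ elements. Each such packet $x$ is missing at all users in $[j-1]$, so $h(x)\ge j$, and it lies in $B_i$ exactly when $i<j$. By Lemma~\ref{lem:prices},
\[\sum_{j\ge2}w_jt_j\le\sum_{j\ge2}\ \sum_{x\in B_{j-1}\setminus B_j}\ \sum_{i<j}a_{i,x}=\sum_{i\in N}a_i(B_i).\]
Since every ceiling price is at least $w_1$, it follows that
\[w\cdot t\le\sum_{i\in N}\bigl(a_i(B_i)+b_i(W_i\setminus B_i)\bigr).\]
As $a_{i,x}\le b_{i,x}$, the $i$th term is at most $a_i(B_i\setminus W_i)+b_i(W_i)$. For $i\in S$ this equals $b_i(U_i)$, because $B_i\subseteq U_i=W_i$. For $i\notin S$ it is at most $\ell_i(\beta)$, by \eqref{eq:W}. Hence
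\[c\le w\cdot(s+t)\le L+\sum_{i\notin S}\ell_i(\beta).\qedhere\]
\end{proof}

\begin{lemma}\label{lem:run}
Algorithm~1 can be carried out in polynomial time, and its output $(r,p)$ is rational.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:out} to the exchange of $N$ with no broadcasts. This gives
\begin{equation}\label{eq:enough}
c\le\sum_ib_i(\Xb_i)=\sum_i\ell_i(0).
\end{equation}
Apply Lemma~\ref{lem:in} to an exchange of $N$ that reaches omniscience with rates $r$. Since $\ell_i(\Delta)$ is the minimum of $\ell_i$, this gives $\sum_i\ell_i(\Delta)\le\sum_i\ell_i(r_N)\le c$. By continuity, the required $\lambda$ exists. It is found by evaluating $\sum_i\ell_i$ at $0,1,\dots,\Delta$ and interpolating.

Next we show that the matrix $p$ exists. Put $w_0=0$. Exactly $d([j-1]\cup\{i\})$ packets $x\in\Xb_i$ have $h(x)\ge j$. By \eqref{eq:b} and \eqref{eq:region},
\begin{align*}
p_i^-&\le\sum_{x\in\Xb_i}w_{h(x)}=\sum_{j=1}^n(w_j-w_{j-1})\,d([j-1]\cup\{i\})\\
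&\le\sum_{j=1}^n(w_j-w_{j-1})\sum_{l\ge j,\ l\ne i}r_l=\sum_{l\ne i}p_l^+.
\end{align*}
So no single user must spend more than the others must receive. Any two or more users may together pay every user, and they spend at most $c=\sum_lp_l^+$. These are the cut conditions for transporting $p^-$ to $p^+$ without self-payments. By the max-flow min-cut theorem, a maximum flow gives $p$.

Finally, $p_i^+=w_ir_i$ and $p_i^-\le b_i(\Xb_i)\le v_i(\Xb_i)$, so $(r,p)$ is rational.
\end{proof}

\begin{lemma}\label{lem:stable}
The output $(r,p)$ of Algorithm~1 is strongly stable.
\end{lemma}

\begin{proof}
Fix an exchange of a set $S$, with $\beta$ and $L$ as above. If $\beta\le\lambda$, then Lemma~\ref{lem:in} gives
\[\sum_{i\in S}p_i^-\le\sum_{i\in S}\ell_i(\beta)\le L.\]
If $\beta>\lambda$, then Lemma~\ref{lem:out} gives
\[\sum_{i\in S}p_i^-=c-\sum_{i\notin S}\ell_i(\lambda)\le c-\sum_{i\notin S}\ell_i(\beta)\le L.\]
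In both cases, using $p_i^+=w_ir_i$ and $b_{i,x}\le v_{i,x}$,
\begin{align*}
\sum_{i\in S}u_i(r,p)&\ge\sum_{i\in S}v_i(\Xb_i)-L\\
&\ge\sum_{i\in S}v_i(\Xb_i\setminus U_i)-w\cdot s.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:opt}
The output $(r,p)$ of Algorithm~1 is optimal.
\end{lemma}

\begin{proof}
It is feasible by Lemmas~\ref{lem:run} and~\ref{lem:stable}, and $p_N=w\cdot r=c$. Every rational pair $(\tilde r,\tilde p)$, with or without a broker, has $\tilde p_i^+\ge w_i\tilde r_i$ for all $i$. Therefore
\begin{equation}\label{eq:lower}
\tilde p_N\ge w\cdot\tilde r\ge c,
\end{equation}
which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:equiv}
Statements (a), (b), and (c) of Theorem~\ref{thm:one} are equivalent.
\end{lemma}

\begin{proof}
Enlarging an instance only removes inequalities from the definition of admissibility. So (a) implies (b) by Lemma~\ref{lem:opt}, and (b) implies (c) by definition.

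Suppose that (a) fails for a packet $x$ and a set $T$. Give $X$ to each user in $T$ and $X\setminus\{x\}$ to every other user. This is an enlargement, since $T$ contains all holders of $x$. In it, \eqref{eq:region} forces $r_T\ge1$, so every pair has sum-utility at most
\[\sum_{i\notin T}v_{i,x}-\min_{j\in T}w_j<0.\]
Such a pair is neither rational nor strongly stable. Thus (c) fails.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
Assume that the instance is pairwise admissible. Then every sub-instance is pairwise admissible, and hence admissible. By \eqref{eq:enough}, $\sum_i\phi_i(0)=\sum_iv_i(\Xb_i)\ge c$, while $\sum_i\phi_i(\Delta)=0$. So $\lambda$ exists and can be computed as in Lemma~\ref{lem:run}. The output is rational because $p_i^+=w_ir_i$ and $\phi_i(\lambda)\le v_i(\Xb_i)$. The same holds for each $I_S$, whose quantities we mark with a superscript $S$. Note that
\begin{equation}\label{eq:util}
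u_i^S=\max_z\sum_{x\in X_S\setminus X_i}z_xv_{i,x},
\end{equation}
where $0\le z_x\le1$ and $\sum_xz_x\le\lambda^S$. We write $y_+\triangleq\max\{y,0\}$.

\begin{lemma}\label{lem:mono}
If $i\in S\subseteq S'\subseteq N$, then $u_i^S\le u_i^{S'}$.
\end{lemma}

\begin{proof}
By \eqref{eq:util} and induction, it suffices to prove that $\lambda^{S'}\ge\lambda^S$ when $S'=S\cup\{j\}$ and $j\notin S$. Call the packets in $X_S$ \emph{old} and those in $X_j\setminus X_S$ \emph{new}. Let $\delta$ be the number of new packets, and let $e=|X_S\setminus X_j|$. Let $r$ be a cheapest rate vector for $I_S$, and put $\beta=r_S$ and $\lambda=\lambda^S$. Choose $l\in S$ that lacks $\Delta^S$ old packets. By \eqref{eq:region}, $\lambda\le\Delta^S\le\beta$.

Extend $r$ by giving rate $\delta$ to user $j$ and adding $(e-\beta)_+$ to the rate of user $l$. We check \eqref{eq:region} for $I_{S'}$. A set $C$ that meets $S$ jointly lacks at most $r_{S\setminus C}$ old packets, and it lacks the $\delta$ new ones only if $j\notin C$. For $C=\{j\}$, the other users make at least $e$ transmissions. Hence
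\begin{equation}\label{eq:costup}
c^{S'}\le c^S+w_j\delta+w_l(e-\beta)_+.
\end{equation}

We now bound the charges in $I_{S'}$ at $\lambda$ coupons. Restricting $z$ to the old packets gives $\phi_i^{S'}(\lambda)\ge\phi_i^S(\lambda)$ for all $i\in S$. Each of the $e$ packets that $j$ lacks is worth at least $w_l$ to it, so
\[\phi_j^{S'}(\lambda)\ge w_l(e-\lambda)_+\ge w_l(e-\beta)_+.\]
For user $l$, we claim the stronger bound
\[\phi_l^{S'}(\lambda)\ge\phi_l^S(\lambda)+w_j\delta.\]
Let $z$ attain the left side, and let $\theta$ be its total weight on new packets. Every packet that $l$ lacks is worth at least $w_j$ to it, so the new packets contribute at least $w_j(\delta-\theta)$. Since $\lambda\le\Delta^S$, the weight $\theta$ can be moved to the old packets without any entry exceeding one. The move lowers their contribution by at least $w_j\theta$ and leaves it at least $\phi_l^S(\lambda)$. Their original contribution was thus at least $\phi_l^S(\lambda)+w_j\theta$, which proves the claim.

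Adding these bounds and using $\sum_{i\in S}\phi_i^S(\lambda)=c^S$ and \eqref{eq:costup}, we get $\sum_{i\in S'}\phi_i^{S'}(\lambda)\ge c^{S'}$. This sum is continuous in the number of coupons and vanishes at $\Delta^{S'}\ge\lambda$. It therefore equals $c^{S'}$ somewhere in $[\lambda,\Delta^{S'}]$, and so $\lambda^{S'}\ge\lambda$.
\end{proof}

\begin{lemma}\label{lem:opt2}
The output of Algorithm~2 is optimal.
\end{lemma}

\begin{proof}
An exchange of $S$ delivers no packet outside $X_S$, so it is an exchange in $I_S$ with the same surplus. By Lemma~\ref{lem:stable} applied to $I_S$, this surplus is at most the sum-utility of Algorithm~1 on $I_S$, namely
\[\sum_{i\in S}v_i(X_S\setminus X_i)-c^S=\sum_{i\in S}u_i^S.\]
By Lemma~\ref{lem:mono}, this is at most $\sum_{i\in S}u_i^N$. The output is therefore strongly stable. It is rational and has $p_N=w\cdot r=c$, so it is optimal by \eqref{eq:lower}.
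\end{proof}

\begin{lemma}\label{lem:lorenz}
Suppose that all values equal $\nu$. Let $u=(u_i^N)_{i\in N}$, and let $\tilde u$ be the utility vector of any optimal pair. For every $m\in[n]$, the sum of the $m$ smallest entries of $\tilde u$ is at most that of $u$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:opt2}, an optimal pair $(\tilde r,\tilde p)$ has $\tilde p_N=w\cdot\tilde r=c$. Rationality then forces $\tilde p_i^+=w_i\tilde r_i$ for all $i$. Hence $\tilde u_i\le\nu d_i$ and $\sum_i\tilde u_i=\sum_iu_i$. By \eqref{eq:util}, $u_i=\nu\min\{d_i,\lambda\}$. For this proof only, renumber the users so that $d_1\le\dots\le d_n$; then $u_1\le\dots\le u_n$. Let $l$ be the number of users with $d_i\le\lambda$, so that $\tilde u_i\le u_i$ for $i\le l$. This settles the case $m\le l$.

Let $m>l$, and put $\sigma=\sum_{i\le l}(u_i-\tilde u_i)\ge0$. The last $n-l$ entries of $\tilde u$ have average $\nu\lambda+\sigma/(n-l)$. The $m-l$ smallest of them, together with the first $l$ entries, sum to at most
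\[\sum_{i\le l}u_i-\sigma+(m-l)\Bigl(\nu\lambda+\frac{\sigma}{n-l}\Bigr)\le\sum_{i\le m}u_i.\qedhere\]
\end{proof}

For the last assertion of the theorem, suppose instead that $v_{i,x}<w_j$ for some $i\ne j$ and $x\in\Xb_i$. Give $X\setminus\{x\}$ to user $i$ and $X$ to everyone else. In the sub-instance on $\{i,j\}$, user $j$ must transmit. Every pair then has sum-utility at most $v_{i,x}-w_j<0$, so none is rational. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:sharp}}
Take $k>1/(1-\nu)$ packets and $n=2k$ users. Let each user lack exactly one packet, and let each packet be missing at exactly two users, called \emph{twins}. When a user sends the sum of its packets, the $2k-2$ users other than itself and its twin decode their missing packets. One more transmission serves the two twins. So omniscience can be reached with surplus $2k\nu-2$, which is positive since $k\ge3$.

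No exchange with at least two broadcasts has a larger surplus. With one broadcast, the sender and its twin decode nothing new, by Lemma~\ref{lem:cut}. The surplus is then at most $(2k-2)\nu-1$, which is less than $2k\nu-2$ because $\nu>1/2$. Hence any division $u$ of the surplus of an exchange of $N$ has $\sum_iu_i\le2k\nu-2$.

For each $j$, the set $N\setminus\{j\}$ obtains surplus $(2k-2)\nu-1$ when the twin of $j$ sends the sum of its packets. On the other hand,
\begin{align*}
\sum_{j\in N}\sum_{i\ne j}u_i&\le(2k-1)(2k\nu-2)\\
&<2k\bigl((2k-2)\nu-1\bigr),
\end{align*}
where the strict inequality is equivalent to $k(1-\nu)>1$. So some set $N\setminus\{j\}$ receives less than it can obtain on its own. \hfill$\square$

\end{document}
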